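# The Limits of Adaptive Importance Sampling for ADAM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Wang, Li and So proposed ADAM-AIS, which samples one example at a time according to its last observed gradient norm and multiplies both the gradient and its square by the importance weight. We determine how much sampling can achieve for this update. First, we give a three-point least-squares problem on which no order of the data and no bounded importance weights make it converge to the minimizer under nonincreasing, nonsummable stepsizes. Second, we compute its worst-case error floor, the normalized long-run gradient norm at vanishing stepsize, over smooth finite sums with bounded gradients in dimension d ≥ 3. Fix the momentum and mixing parameters, let 1−δ be the second-moment decay factor with δ small, and put δ\* = δ/log(1/δ). The floor has order δ\*^{1/4} under uniform sampling and min{(dδ\*)^{1/2}, δ\*^{1/4}} under ADAM-AIS. When δd is below a constant, a different low-cost sampler attains δ√d, and no order or bounded weighting improves on this by more than a constant factor. When d ≥ 10/δ\*, uniform sampling is already optimal in the same sense.**

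## I. Introduction

Consider the empirical risk minimization problem

$$\min_{\mathbf w\in\mathbb R^d}\Big\{F(\mathbf w):=\frac1n\sum_{i=1}^n f_i(\mathbf w)\Big\}.\tag{1}$$

Importance sampling draws example $i$ with probability $p_i$ and compensates with the weight $1/(np_i)$. Liu, Wang, Li and So [1] build $p$ from the last observed gradient norms. For stochastic gradient descent (SGD), they prove that this lowers the variance and improves the convergence bounds. They also combine the sampler with ADAM [2], obtaining ADAM-AIS, and support that method by experiments.

ADAM has a source of error that SGD lacks. Its numerator and denominator are computed from the same samples, which creates a bias that survives as the stepsize tends to zero [3], [4]. The standard counterexamples use a large gradient that is seldom drawn, and importance sampling draws such gradients more often. It is therefore natural to ask how much of the bias the sampler of [1] removes, and whether another sampler could remove all of it.

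In this paper, we answer both questions. Our main tool is a deterministic inequality that holds for every sequence of examples and positive weights. The resulting lower bounds cover adaptive sampling, reshuffling, and orders chosen with full knowledge of the objective, provided that the weights are bounded. The inequality uses a particular feature of [1]: the squared gradient is multiplied by the importance weight itself, rather than by its square.

Table I lists the error floors, which are defined in Section III. For fixed $d$, the exponent of $\delta$ is $1/4$ for uniform sampling and $1/2$ for the sampler of [1]. The best possible exponent is $1$, and it is attained by a sampler that we call ADAM-CIS.

**TABLE I:** Worst-case error floors up to constant factors, for smooth problems with bounded gradients, $d\ge3$ and small $\delta$. Here $\delta_*=\delta/\log(1/\delta)$, and $\alpha$ is the mixing parameter.

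| Sampling rule | Floor | Range |
|---|---|---|
| Uniform | $\delta_*^{1/4}$ | all $d$ |
| Gradient norms [1] | $\min\{\sqrt{d\delta_*},\ \delta_*^{1/4}\}$ | all $d$ |
| Best possible (ADAM-CIS) | $\delta\sqrt d$ | $d\le\alpha/(8\delta)$ |
| Best possible (uniform) | $\delta_*^{1/4}$ | $d\ge10/\delta_*$ |

### A. Related Works

Fixed importance distributions for SGD are analyzed in [5], [6], and distributions built from stale gradient norms in [1], [7], [8]. A bandit sampler is combined with ADAM in [9]. These samplers aim at reducing variance. The score in ADAM-CIS is instead a sensitivity in the sense of Langberg and Schulman [10], applied to the squared coordinates of the gradient.

Reddi, Kale and Kumar [3] show that ADAM can fail under cyclic and under independent sampling. Wang and Klabjan [11] give examples with large batches. Heilman and Mohanty [12] use the scalar slopes $a,-1,-1$, presented periodically or independently. These examples prescribe how the data arrive. Each coordinate of our main example has the two-valued pattern of [3], [12], but the coordinates are arranged so that no choice of order or weights helps.

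Défossez et al. [13] prove a bound for ADAM with bounded gradients whose residual term, for the gradient norm, has order $\delta^{1/4}$. Our uniform baseline sharpens this dependence by a logarithmic factor, in the small-stepsize limit, and gives a matching example. Zhang et al. [14] prove convergence to a neighborhood of the critical points once $1-\delta$ exceeds a threshold that grows with $n$. Our floors do not depend on $n$. Dereich and Jentzen [4] introduce the stationary mean direction of ADAM, which we use for the upper bounds. To our knowledge, neither a lower bound valid for all orders and weights nor the floor of ADAM-AIS has been published.

## II. Adaptive Importance Sampling for ADAM

Let $0\le\theta<\beta<1$ be the parameters called $\theta_1,\theta_2$ in [1]. Put $\delta=1-\beta$ and fix $\varepsilon>0$. Step $k$ uses an index $i_k$, a weight $r_k>0$ and the gradient $\mathbf g_k=\nabla f_{i_k}(\mathbf w_k)$. Starting from $\mathbf m_0=\mathbf h_0=0$, the update is

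$$\mathbf m_k=\theta\mathbf m_{k-1}+(1-\theta)r_k\mathbf g_k,\qquad \mathbf h_k=\beta\mathbf h_{k-1}+\delta r_k\mathbf g_k^2,\tag{2}$$

$$\mathbf u_k=\frac{\mathbf m_k/(1-\theta^k)}{\sqrt{\mathbf h_k/(1-\beta^k)}+\varepsilon},\qquad \mathbf w_{k+1}=\mathbf w_k-\eta_k\mathbf u_k.\tag{3}$$

Operations on vectors are coordinatewise. This is the update of [1, Section II-C], with separate symbols for the sampled gradient and the direction.

For $R\ge1$, an *$R$-schedule* is any sequence $(i_k,r_k)$ with $1/n\le r_k\le R$. Unbiasedness is not required. Every run of a sampler with $p_i\ge1/(Rn)$ and $r_k=1/(np_{i_k})$ is an $R$-schedule. So is ordinary ADAM, for which $r_k=1$, under any order of the data.

### A. ADAM-US and ADAM-AIS

Fix $\alpha\in(0,1)$. Each of our three samplers keeps scores $\pi_i$, initially equal to 1, and uses

$$p_i=\alpha\frac{\pi_i}{\sum_{l}\pi_l}+\frac{1-\alpha}{n},\qquad r_k=\frac1{np_{i_k}}\le\kappa:=\frac1{1-\alpha}.\tag{4}$$

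If all scores vanish, $p$ is taken to be uniform. ADAM-US (uniform sampling) never changes the scores. ADAM-AIS sets $\pi_{i_k}=\|\mathbf g_k\|_2$ after each draw.

### B. ADAM-CIS

An example may dominate one coordinate without having an unusual norm. ADAM is sensitive to such an example because it normalizes every coordinate separately. Coordinate-normalized importance sampling (CIS) therefore compares each squared coordinate with an estimate $\hat v_j$ of

$$v_j(\mathbf w):=\frac1n\sum_{i=1}^n(\partial_jf_i(\mathbf w))^2 .$$

**Algorithm 1** ADAM-CIS

1. **Initialize:** $\mathbf w_1$, $\pi_i=1$, $\hat{\mathbf v}=\mathbf c=0$, all indices unmarked.
2. **For** $k=1,2,\dots$:
   - Draw $i_k$ by (4), and compute $r_k$ and $\mathbf g_k$.
   - Set $\pi_{i_k}=1+\max_j g_{k,j}^2/(\hat v_j+\varepsilon^2)$.
   - If $i_k$ is unmarked, mark it and add $\mathbf g_k^2/n$ to $\mathbf c$.
   - If all indices are marked, end the current *sweep*: set $\hat{\mathbf v}=\mathbf c$, set $\mathbf c=0$, and unmark all indices.
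   - Apply (2) and (3).

With the binary tree of [1], the algorithm needs $O(n+d)$ memory. Each step takes one gradient and $O(d+\log n)$ amortized time.

## III. Convergence Analysis

The quantitative results concern the following class of problems. All proofs are in the supplementary materials after the references.

**Assumption 1.** *Each $\nabla f_i$ is Lipschitz continuous, and $F$ is bounded below.*

**Assumption 2.** *The numbers $\sigma_j:=\sup_{\mathbf w}(v_j(\mathbf w)+\varepsilon^2)^{1/2}$ are finite.*

Put $S=\sum_j\sigma_j$, so that $\|\nabla F\|_1\le S$. For constant stepsizes $\eta_k=\eta$, define the *error floor*

$$\mathcal E=\frac1S\ \limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{k=1}^T\mathbb E\|\nabla F(\mathbf w_k)\|_1 .$$

Let $\mathcal E_{\rm US}$, $\mathcal E_{\rm AIS}$ and $\mathcal E_{\rm CIS}$ be its suprema for the three samplers. The suprema range over all $n$, all starting points, and all problems in dimension $d$ that satisfy Assumptions 1–2.

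The positive constants $c,C,\delta_0$, and those implicit in $\asymp$, depend only on $\theta$ and $\alpha$.

### A. Lower Bounds for Every Schedule

**Theorem 1.** *Let $0\le\theta<\beta<1$, $R\ge1$ and $n=d=3$. For all sufficiently large $\Lambda$, the problem*

$$f_i(\mathbf w)=\tfrac12\|\mathbf w+\Lambda(3\mathbf e_i-\mathbf 1)\|_2^2$$

*has the following property. For every starting point, every $R$-schedule, and all nonincreasing stepsizes with $\sum_k\eta_k=\infty$, the iterates do not converge to the minimizer $\mathbf 0$.*

For strongly convex problems, [1, Theorem 3] gives convergence of SGD-AIS with diminishing stepsizes. In contrast, Theorem 1 shows that the update (2)–(3) can fail to find the mean of three points, however they are sampled. The next theorem measures the obstruction.

**Theorem 2.** *Let $\delta\le\delta_0$, $d\ge3$ and $R\ge1$. There is a problem with $n\le d$ convex components, satisfying Assumptions 1–2, with the following property. Starting from $\mathbf w_1=\mathbf 0$, every $R$-schedule and every constant stepsize $\eta\in(0,1]$ give $F(\mathbf w_k)\to\infty$ and*

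$$\|\nabla F(\mathbf w_k)\|_1\ge c\min\{\delta\sqrt d,\sqrt\delta\}\,S\qquad\text{for all }k.$$

*If $d\ge10/\delta_*$, the right-hand side can be replaced by $c\,\delta_*^{1/4}S$.*

The problem is chosen before the schedule, and $c$ does not depend on $R$. In particular, exact knowledge of all current gradients does not help the sampler.

### B. Error Floors of the Three Samplers

**Theorem 3.** *Let $\delta\le\delta_0$ and $d\ge2$. Then*

$$\mathcal E_{\rm US}\asymp\delta_*^{1/4},\qquad \mathcal E_{\rm AIS}\asymp\min\{\sqrt{d\delta_*},\ \delta_*^{1/4}\}.$$

*If $3\le d\le\alpha/(8\delta)$, then $\mathcal E_{\rm CIS}\asymp\delta\sqrt d$. All three lower bounds hold already for convex components.*

Thus ADAM-AIS improves the order of the worst-case floor exactly when $d=o(\delta_*^{-1/2})$. In that range, for $d\ge3$, it still loses a factor of order $(\delta\log(1/\delta))^{-1/2}$ against ADAM-CIS.

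By Theorem 2, no rule that produces $R$-schedules improves on ADAM-CIS by more than a constant factor when $3\le d\le\alpha/(8\delta)$. The same is true of uniform sampling when $d\ge10/\delta_*$.

## IV. Conclusion

For the single-example ADAM update of [1], sampling with bounded weights can lower the worst-case floor from $\delta_*^{1/4}$ to $\delta\sqrt d$, and no further, when $d\ge3$ and $\delta d$ is small. Gradient-norm sampling achieves only part of this gain.

We have not determined the optimal floor for $d\le2$, or in most of the window $\alpha/(8\delta)<d<10/\delta_*$. The upper bounds describe the limit of small stepsizes and give no rate in $\eta$. Mini-batches, and the variant that squares the importance weight, are not covered.

## References

[1] H. Liu, X. Wang, J. Li, and A. M.-C. So. Low-cost Lipschitz-independent adaptive importance sampling of stochastic gradients. In *ICPR*, 2020.

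[2] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

[3] S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

[4] S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

[5] D. Needell, N. Srebro, and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. In *NeurIPS*, 2014.

[6] P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. In *ICML*, 2015.

[7] A. El Hanchi and D. A. Stephens. Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. In *NeurIPS*, 2020.

[8] A. El Hanchi and D. A. Stephens. Stochastic reweighted gradient descent. arXiv:2103.12293, 2021.

[9] R. Liu, T. Wu, and B. Mozafari. Adam with bandit sampling for deep learning. In *NeurIPS*, 2020.

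[10] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

[11] R. Wang and D. Klabjan. Divergence results and convergence of a variance reduced version of ADAM. arXiv:2210.05607, 2022.

[12] S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

[13] A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

[14] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

[15] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1):89–108, 1968.

[16] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12:2121–2159, 2011.

[17] J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.

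## Supplementary Materials

### A. An Inequality for Every Schedule

Let $N\ge2$, $a>1$ and $a\ge N-1$. The *simplex block* consists of the $N$ vectors $\mathbf b_i=(a+1)\mathbf e_i-\mathbf 1\in\mathbb R^N$. Write $\langle\mathbf x\rangle$ for the average of the entries of $\mathbf x$, and put

$$\mu=\langle\mathbf b_i\rangle=\frac{a-N+1}{N},\qquad v=\langle\mathbf b_i^2\rangle=a+(a-1)\mu,\qquad \nu=1-\frac av=\frac{(a-1)\mu}{v}.$$

For positive weights $r_k$, define $H_0=0$ and

$$H_k=\beta H_{k-1}+\delta r_k,\qquad \omega_k=\frac{r_k}{\sqrt{H_k}},\qquad \Omega=\sum_{k=1}^T\omega_k .$$

**Lemma 1.** *Run (2) with $\mathbf g_k=\mathbf b_{i_k}$, using arbitrary indices and positive weights. For every $T$,*

$$\sum_{k=1}^T\Big\langle\frac{\mathbf m_k}{\sqrt{\mathbf h_k}}\Big\rangle\le\frac{\sqrt v}{a-1}\big(2C_\theta\nu-c_\theta(1-\nu)\Gamma\big)\Omega,\tag{5}$$

*where $c_\theta=(1-\theta)(1-\theta/\beta)$ and $C_\theta=(1-\theta)/(1-\theta/\beta)$. One may take*

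*(i) $\Gamma=0$ in all cases;*

*(ii) $\Gamma=c_0\min\{1,\delta N\}$, with an absolute constant $c_0\in(0,1)$, if $N\ge3$;*

*(iii) $\Gamma=\sqrt N/16$, if $N\ge1024$ is even and $N\beta^{N/2}\le\delta^2/16$.*

*Proof.* Sums over $k$ run from $1$ to $T$. Put $\mathbf y_k=\mathbf h_k/v$, $\mathbf x_k=\mathbf y_k/H_k$ and $\mathbf z_k=\mathbf g_k^2/v$. Then $\langle\mathbf x_k\rangle=\langle\mathbf z_k\rangle=1$. For $k\le0$, let $r_k,\omega_k,H_k,\mathbf y_k$ be zero and let $\mathbf x_k=\mathbf 1$. We have

$$\sqrt{H_k}-\sqrt{\beta H_{k-1}}\le\delta\omega_k,\qquad \sum_k\sqrt{H_k}\le2\Omega.\tag{6}$$

The first inequality follows from $\delta\omega_k=(H_k-\beta H_{k-1})/\sqrt{H_k}$. Summing it and using $1-\sqrt\beta\ge\delta/2$ gives the second.

*Step 1: decomposing the momentum.* For $t\ge1$, let $\gamma_t=c_\theta(\theta/\beta)^{t-1}$. Then $(1-\theta)\theta^l=\beta^l\sum_{t>l}\gamma_t$ and $\sum_tt\gamma_t=C_\theta$. Hence

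$$\mathbf m_k=\sum_{t\ge1}\gamma_t\sum_{l=0}^{t-1}\beta^lr_{k-l}\mathbf g_{k-l}.$$

Each entry of $\mathbf g_k$ is $a$ or $-1$, so $(a-1)\mathbf g_k=\mathbf g_k^2-a=v(\mathbf z_k-1+\nu)$. Define

$$P_t=\frac1\delta\sum_k\Big\langle\frac{\mathbf y_k-\beta^t\mathbf y_{k-t}}{\sqrt{\mathbf y_k}}\Big\rangle,\qquad Q_t=\frac1\delta\sum_k\Big\langle\frac{H_k-\beta^tH_{k-t}}{\sqrt{\mathbf y_k}}\Big\rangle .$$

Because the same weight multiplies $\mathbf g_k$ and $\mathbf g_k^2$, the left side of (5) equals

$$\frac{\sqrt v}{a-1}\sum_{t\ge1}\gamma_t\big(\nu P_t-(1-\nu)(Q_t-P_t)\big).$$

It suffices to prove $P_t\le2t\Omega$, $Q_t\ge P_t$, and $J:=Q_1-P_1\ge\Gamma\Omega$.

*Step 2: bounding $P_t$.* As in the analysis of AdaGrad [16], use $(y-y')/\sqrt y\le2(\sqrt y-\sqrt{y'})$. After summation over $k$, each $\langle\sqrt{\mathbf y_k}\rangle$ has a nonnegative coefficient. Jensen's inequality gives $\langle\sqrt{\mathbf y_k}\rangle\le\sqrt{H_k}$. Therefore, by (6),

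$$P_t\le\frac2\delta\sum_k\big(\sqrt{H_k}-\beta^{t/2}\sqrt{H_{k-t}}\big)\le2\sum_k\sum_{l<t}\beta^{l/2}\omega_{k-l}\le2t\Omega .$$

*Step 3: proof of (i).* We use convexity and telescoping, in the manner of Zames and Falb [15]. For $\phi(x)=(\sqrt x-1)^2$ we have $\phi'(x)=1-x^{-1/2}$ and

$$(x-x')\phi'(x)=\phi(x)-\phi(x')+\frac{(\sqrt x-\sqrt{x'})^2}{\sqrt x}.\tag{7}$$

Write $\phi_k=\langle\phi(\mathbf x_k)\rangle$ and $H'=\beta^tH_{k-t}\le H_k$. The vector

$$\mathbf W=H_k\mathbf x_k-H'\mathbf x_{k-t}-(H_k-H')\mathbf 1=(H_k-H')(\mathbf x_k-\mathbf 1)+H'(\mathbf x_k-\mathbf x_{k-t})$$

has average zero. Thus the $k$-th term of $\delta(Q_t-P_t)$ is $\langle\mathbf W\phi'(\mathbf x_k)\rangle/\sqrt{H_k}$. Apply (7) to both parts of $\mathbf W$, and use $H'/\sqrt{H_k}\le\sqrt{H_{k-t}}$. The term is then at least

$$\sqrt{H_k}\,\phi_k-\sqrt{H_{k-t}}\,\phi_{k-t}+\frac{H'}{\sqrt{H_k}}\Big\langle\frac{(\sqrt{\mathbf x_k}-\sqrt{\mathbf x_{k-t}})^2}{\sqrt{\mathbf x_k}}\Big\rangle .$$

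The first two terms telescope to a nonnegative sum, so $Q_t\ge P_t$. For $t=1$, with $\lambda_k=\delta r_k/H_k\in(0,1]$, we also obtain

$$J\ge\sum_kE_k,\qquad E_k:=\omega_k\frac{1-\lambda_k}{\lambda_k}\Big\langle\frac{(\sqrt{\mathbf x_k}-\sqrt{\mathbf x_{k-1}})^2}{\sqrt{\mathbf x_k}}\Big\rangle\ge0.\tag{8}$$

*Step 4: proof of (ii).* Let $\xi_k=x_{k,i_k}^{-1/2}$ and $I_k=\langle\mathbf x_k^{-1/2}\rangle\ge1$. Since $\mathbf z_k=\mathbf 1/v+N(1-1/v)\mathbf e_{i_k}$,

$$J=\sum_k\omega_k\Big\langle\frac{\mathbf 1-\mathbf z_k}{\sqrt{\mathbf x_k}}\Big\rangle=\Big(1-\frac1v\Big)\sum_k\omega_k(I_k-\xi_k).$$

As $v\ge2$ and $J\ge0$, it follows that

$$\sum_k\omega_k(1-\xi_k)\le2J.\tag{9}$$

Suppose that $\xi_k\ge5/6$. Let $x,x',z$ be the $i_k$-th entries of $\mathbf x_k,\mathbf x_{k-1},\mathbf z_k$. Then $x<3/2$ and $z=Na^2/(a^2+N-1)\ge N-1$, so $z-x\ge N/6$. The recursion $x=(1-\lambda_k)x'+\lambda_kz$ now gives $\lambda_k<1$ and

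$$x-x'=\frac{\lambda_k(z-x)}{1-\lambda_k}>0.$$

Keep only this coordinate in (8), and use $(\sqrt x-\sqrt{x'})^2\ge(x-x')^2/(4x)$. This yields $E_k\ge\omega_k\lambda_kN\xi_k^3/144$.

Set $\rho=\delta N/(2\cdot144^2)$ and $K_k=288r_k/H_k$. The last bound reads $E_k/\rho\ge\omega_kK_k\xi_k^3$. Since $\xi-K\xi^3\le K^{-1/2}$ for all $\xi,K>0$,

$$\omega_k(1-\xi_k)+\frac{E_k}\rho\ge\frac{\omega_k}6-\omega_kK_k^{-1/2}=\frac{\omega_k}6-\sqrt{\frac{r_k}{288}}.$$

This inequality also holds when $\xi_k<5/6$, because $E_k\ge0$. By Cauchy–Schwarz and (6),

$$\sum_k\sqrt{r_k}=\sum_k\big(\omega_k\sqrt{H_k}\big)^{1/2}\le\sqrt2\,\Omega .$$

Summing over $k$ and using (8) and (9) gives $(2+1/\rho)J\ge\Omega/12$. This proves (ii).

*Step 5: proof of (iii).* Let $t=N/2$, and call $k$ *good* if $\beta^tH_{k-t}\le H_k/N$. Every other $k$ satisfies

$$\omega_k\le\sqrt{H_k}/\delta\le\sqrt{H_{k-t}}/4.$$

By (6), the good steps therefore carry at least half of $\Omega$.

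For a good $k$, choose $N/2$ indices that were not drawn in the last $t$ steps. The mean of $\mathbf x_k$ over these coordinates is at most $1/v+2\beta^tH_{k-t}/H_k\le4/N$. Jensen's inequality gives $I_k\ge\sqrt N/4$. Thus $Q_1=\sum_k\omega_kI_k\ge\sqrt N\,\Omega/8$, and

$$J\ge(\sqrt N/8-2)\Omega\ge\sqrt N\,\Omega/16.\qquad\blacksquare$$

The next lemma restores $\varepsilon$ and the bias corrections.

**Lemma 2.** *Let $\mathbf b_1,\dots,\mathbf b_n$ be vectors with no zero entries. Suppose that, for some vector $\mathbf e$ and some $\gamma>0$, the recursion (2) with $\mathbf g_k=\mathbf b_{i_k}$ satisfies $\sum_{k\le T}\mathbf e^\top(\mathbf m_k/\sqrt{\mathbf h_k})\le-\gamma\Omega$ for all $T$ and all $R$-schedules. Then there are $M,\gamma'>0$ such that, for all large $\Lambda$, the directions computed from the gradients $\Lambda\mathbf b_{i_k}$ satisfy*

$$\sum_{k\le T}\mathbf e^\top\mathbf u_k\le M-\gamma'T\quad\text{for all }T\text{ and all }R\text{-schedules}.\tag{10}$$

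*Proof.* Multiplying the gradients by $\Lambda$ has the same effect on $\mathbf u_k$ as replacing $\varepsilon$ by $\varepsilon/\Lambda$. Uniformly over $k$ and the schedule, $\mathbf m_k$ is bounded and the entries of $\mathbf h_k$ lie in a compact subset of $(0,\infty)$. Hence

$$\|\mathbf u_k-\mathbf m_k/\sqrt{\mathbf h_k}\|_2\le K(\beta^k+\varepsilon/\Lambda),$$

with $K$ independent of $k$, $\Lambda$ and the schedule. Also $H_k\le R$, so $\Omega\ge T/(n\sqrt R)$. Summing over $k$ proves the claim. ∎

### B. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The vectors $3\mathbf e_i-\mathbf 1$ form the simplex block with $N=3$, $a=2$ and $\nu=0$. Let $\mathbf u_k^\circ$ be the directions obtained from the given schedule and the constant gradients $\Lambda\mathbf b_i$. By Lemmas 1(ii) and 2, they satisfy (10) with $\mathbf e=\mathbf 1$.

Suppose that $\mathbf w_k\to\mathbf 0$. Then $\mathbf g_k-\Lambda\mathbf b_{i_k}\to\mathbf 0$, and so $\mathbf u_k-\mathbf u_k^\circ\to\mathbf 0$. The partial sums of $\mathbf 1^\top\mathbf u_k+\gamma'/2$ are therefore bounded above by some $M'>0$. Summation by parts gives

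$$\mathbf 1^\top(\mathbf w_{T+1}-\mathbf w_1)\ge\frac{\gamma'}2\sum_{k\le T}\eta_k-\eta_1M'\to\infty,$$

which is a contradiction. ∎

*From constant gradients to convex problems.* The remaining examples use a standard embedding, which also appears in [17]. Take vectors $\mathbf b_1,\dots,\mathbf b_n$ with mean $\bar{\mathbf b}\ne\mathbf 0$, and pad them with zeros to dimension $d$. The padded coordinates never move. Let $\Psi$ be a primitive of $s\mapsto\min\{1,\max\{0,s+1\}\}$, and put

$$f_i(\mathbf w)=\Lambda\big[(\mathbf b_i-\bar{\mathbf b})^\top\mathbf w+\Psi(\bar{\mathbf b}^\top\mathbf w+M)\big],\qquad \mathbf w_1=\mathbf 0.\tag{11}$$

These functions are convex and satisfy Assumptions 1–2. Let $S_0=\sum_j(\frac1n\sum_ib_{i,j}^2)^{1/2}$. For large $\Lambda$ we have $S\le\Lambda S_0+d\varepsilon\le2\Lambda S_0$. On the half-space $\bar{\mathbf b}^\top\mathbf w\ge-M$,

$$\nabla f_i(\mathbf w)=\Lambda\mathbf b_i,\qquad \frac{\|\nabla F(\mathbf w)\|_1}{S}\ge\frac{\|\bar{\mathbf b}\|_1}{2S_0}.\tag{12}$$

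*Proof of Theorem 2.* Suppose that the hypothesis of Lemma 2 holds with $\mathbf e=\bar{\mathbf b}$. Induction on $T$ then gives $\bar{\mathbf b}^\top\mathbf w_{T+1}\ge-M+\eta\gamma'T$ for problem (11). Thus (12) holds at every iterate, and $F(\mathbf w_k)\to\infty$. It remains to choose the vectors.

We may assume $\delta\le(1-\theta)/2$, so that $C_\theta\le2$ and $c_\theta\ge(1-\theta)^2/2$. A simplex block with $\mu\le1$ has $a\le v\le2a\le4N$ and $\nu\le\min\{\mu,1/2\}$.

For the first bound, take one block with

$$n=N=\min\{d,\lfloor1/\delta\rfloor\},\qquad \mu=(1-\theta)^2c_0\delta N/32.$$

By Lemma 1(ii), the factor in parentheses in (5) is at most $4\mu-(1-\theta)^2c_0\delta N/4<0$. Since $\bar{\mathbf b}=\mu\mathbf 1$, Lemma 2 applies. Moreover, $\|\bar{\mathbf b}\|_1/S_0=\mu/\sqrt v\ge c\,\delta\sqrt N$.

For the second bound, let $n=N$ be the least even integer that is at least $8/\delta_*$. For small $\delta$, we have $N+2\le d$, $N\ge1024$, and $N\beta^{N/2}\le N\delta^4\le\delta^2/16$. We concatenate two blocks, which share the same weights and hence the same $\Omega$.

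- The first block has size $N$ and $\mu=1$, so $\sqrt v/(a-1)\ge N^{-1/2}$. By Lemma 1(iii), for small $\delta$ it contributes at most $-c_1N\Omega$ to $\sum_k\bar{\mathbf b}^\top(\mathbf m_k/\sqrt{\mathbf h_k})$, where $c_1=(1-\theta)^2/128$.
- The second block has size 2 and mean $\mu'=(c_1/16)^{1/2}N^{-1/4}$, and is multiplied by $N^{3/2}$. Example $i$ receives one of its two vectors according to the parity of $i$. The multiplier does not affect $\mathbf m_k/\sqrt{\mathbf h_k}$. By Lemma 1(i), this block contributes at most $2N^{3/2}\mu'\cdot4\mu'\Omega=c_1N\Omega/2$.

Lemma 2 therefore applies. Finally, $S_0\le8N^{3/2}$ and $\|\bar{\mathbf b}\|_1\ge2N^{3/2}\mu'$, so $\|\bar{\mathbf b}\|_1/S_0\ge c\,\delta_*^{1/4}$. ∎

### C. The Stationary Direction

Let $(X_l,Y_l)_{l\ge0}$ be bounded i.i.d. pairs with $X^2\le\kappa Y$, $|X|\le B$, $\mathbb EX=\mu$ and $\mathbb EY=v$. In this subsection, $\kappa$ may be any positive number. Define

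$$h=\sum_l\delta\beta^lY_l,\qquad \psi(x)=\frac1{\sqrt x+\varepsilon},\qquad A=\sum_l(1-\theta)\theta^l\,\mathbb E[X_l\psi(h)].$$

Also put $s=\sqrt{v+\varepsilon^2}$ and $\tau(q)=\min\{qB,\sqrt{q\kappa v}\}$.

**Lemma 3.** *Let $\delta\le1/4$.*

*(i) For any events $\mathcal B_l$ of probability at most $q$, we have $\sum_l(1-\theta)\theta^l\,\mathbb E[|X_l|\psi(h);\mathcal B_l]\le\sqrt{\kappa q}$.*

*(ii) If $Y\le Ds^2$ and $\delta D\le1/4$, then $\mu A\ge\mu^2/(4s)-3\delta^2B^2/s$ and $|A|\le5(|\mu|+\delta B)/s$.*

*(iii) In all cases, $\mu A\ge\mu^2/(4s)-C\sqrt\kappa\,\tau(\delta_*)$ with an absolute constant $C$.*

*Proof.* (i) Exchanging $Y_l$ and $Y_{l+1}$ shows that $\mathbb E[Y_l\psi(h)^2]$ is nondecreasing in $l$. Indeed, $h$ is smaller when the larger of the two values has the larger lag. The geometric law with ratio $\theta$ is stochastically smaller than the one with ratio $\beta$. Hence

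$$\sum_l(1-\theta)\theta^l\,\mathbb E[Y_l\psi(h)^2]\le\mathbb E[h\psi(h)^2]\le1.$$

Cauchy–Schwarz now gives (i).

For the other parts, let $h^{(l)}=h-\delta\beta^lY_l$, which is independent of $(X_l,Y_l)$. Deleting sample $l$ and moving the older samples forward by one lag produces a copy $\tilde h$ of $h$ with $h^{(l)}\ge\beta\tilde h$. Consequently, for every bounded, positive, nonincreasing function $\chi$ with $\chi(\beta x)\le\beta^{-1/2}\chi(x)$,

$$\sqrt\beta\;\mathbb E\chi(h^{(l)})\le\mathbb E\chi(h)\le\mathbb E\chi(h^{(l)}).\tag{13}$$

This applies to $\psi$, and to $x\mapsto\psi(\max\{x,x_0\})$ for any $x_0\ge0$.

Put $Z=\mathbb E\psi(h)$, $Z_l=\mathbb E\psi(h^{(l)})$ and $W_l=1-\mathbb E[\psi(h)\mid X_l,Y_l]/Z_l$. Then $0\le W_l\le1$, and (13) gives $\mathbb EW_l\le\delta$. By definition,

$$\mathbb E[X_l\psi(h)]=Z_l(\mu-\mathbb E[X_lW_l]),\qquad \mathbb E[Y_l\psi(h)]=Z_l(v-\mathbb E[Y_lW_l]).\tag{14}$$

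Any $W\in[0,1]$ with $\mathbb EW\le q$ satisfies $\mathbb E[|X|W]\le\tau(q)$. Jensen's inequality gives $Z\ge\psi(v)\ge1/(2s)$. With $\bar Z=\sum_l(1-\theta)\theta^lZ_l$, we conclude that

$$|A-\mu\bar Z|\le\tau(\delta)\bar Z,\qquad \frac1{2s}\le\bar Z\le\frac Z{\sqrt\beta}.\tag{15}$$

(ii) If $v\le\varepsilon^2$, then $Z\le1/\varepsilon\le\sqrt2/s$. Otherwise $s^2\le2v$, and (14) gives $\mathbb E[Y_l\psi(h)]\ge Zv/2$. Summing with weights $\delta\beta^l$ yields $Zv/2\le\mathbb E\sqrt h\le\sqrt v$, so $Z\le3/s$. In both cases $\bar Z\le5/s$. The two claims follow from (15) and $\mu^2-|\mu|\delta B\ge(\mu^2-\delta^2B^2)/2$.

(iii) The case $\mu=0$ is trivial, and by symmetry we may assume $\mu>0$. If $\mu\ge2\tau(\delta)$, the claim follows from (15). Otherwise, since $\tau(4\delta)\ge2\tau(\delta)$, there is $q\in(0,4\delta)$ with $\tau(q)=\mu$. Choose $y_0\ge0$ with

$$\mathbb P(Y>y_0)\le q\le\mathbb P(Y\ge y_0).$$

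Let $L=\lceil1/(4\delta_*)\rceil$. Let $\mathcal A_l$ be the event that $Y_{l'}\ge y_0$ for some $l'\in\{0,\dots,L\}\setminus\{l\}$. It is determined by the samples other than $l$, and its complement has probability at most $e^{-qL}$. On $\mathcal A_l$ we have $h^{(l)}\ge x_0:=\delta\beta^Ly_0$.

Put $\Delta_l=\psi(h^{(l)})-\psi(h)$, which lies in $[0,\psi(h^{(l)})]$. Then

$$\mathbb E[X_l\psi(h);\mathcal A_l]=\mu\,\mathbb E[\psi(h^{(l)});\mathcal A_l]-\mathbb E[X_l\Delta_l;\mathcal A_l].$$

We split the last expectation according to the size of $Y_l$. By independence, the part with $Y_l>y_0$ is at most $\tau(q)\,\mathbb E[\psi(h^{(l)});\mathcal A_l]$, which equals the first term. For the part with $Y_l\le y_0$, apply (13) to $\psi(\max\{\cdot,x_0\})$. This part is at most

$$\sqrt{\kappa y_0}\;\delta\,\psi(x_0)\le\sqrt{\kappa\delta}\,\beta^{-L/2}\le2\sqrt\kappa\,\delta^{1/4},$$

where we used $\beta^{-1/2}\le e^\delta$. Applying (i) to the complements of the $\mathcal A_l$, we obtain

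$$A\ge-\sqrt\kappa\,\big(2\delta^{1/4}+e^{-q/(8\delta_*)}\big).$$

Also $\mu\le\sqrt{4\delta\kappa v}$, so $\mu/(4s)\le\sqrt\kappa\,\delta^{1/4}$. Since $\mu=\tau(q)\le(1+q/\delta_*)\tau(\delta_*)$,

$$\frac{\mu^2}{4s}-\mu A\le\sqrt\kappa\,\tau(\delta_*)\Big(1+\frac q{\delta_*}\Big)\big(3\delta^{1/4}+e^{-q/(8\delta_*)}\big).$$

The product of the last two factors is bounded by an absolute constant, because $q/\delta_*\le4\log(1/\delta)$. ∎

### D. Proof of Theorem 3

For each sampler, let $p(\mathbf w)$ be the distribution (4) with all scores evaluated at $\mathbf w$, taking $\hat v_j=v_j(\mathbf w)$ for ADAM-CIS. Let $A_j(\mathbf w)$ be the quantity $A$ of Section C for

$$X=r\,\partial_jf_i(\mathbf w),\qquad Y=r\,(\partial_jf_i(\mathbf w))^2,\qquad i\sim p(\mathbf w),\quad r=\frac1{np_i(\mathbf w)}.$$

Here $\mu=\partial_jF(\mathbf w)$, $v=v_j(\mathbf w)$ and $s\le\sigma_j$.

**Lemma 4.** *Under Assumptions 1–2, each of the three samplers satisfies*

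$$\limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{k\le T}\mathbb E\big[\nabla F(\mathbf w_k)^\top\mathbf A(\mathbf w_k)\big]\le0.$$

*Proof.* Fix $\zeta\in(0,1)$ and an integer $K$. In this proof, constants in $O(\cdot)$ may depend on the problem and on $\theta,\beta,\alpha,\varepsilon$, but not on $k,K,\eta,\zeta$. The gradients and weights are bounded. Hence $\mathbf m_k$, $\mathbf h_k$, $\mathbf u_k$ and $\mathbf A(\mathbf w)$ are $O(1)$.

Condition on the history before step $k$, and put $\mathbf w=\mathbf w_k$ and $k'=k+4K-1$. All iterates in the window $[k,k']$ lie within $O(\eta K)$ of $\mathbf w$. We claim that, for $K$ large and then $\eta$ small, uniformly in $k$ and in the history,

$$\mathbb E\big[\nabla F(\mathbf w_{k'})^\top\mathbf u_{k'}\mid\text{history}\big]=\nabla F(\mathbf w)^\top\mathbf A(\mathbf w)+O(\zeta).\tag{16}$$

If $\max_i\|\nabla f_i(\mathbf w)\|_2\le\zeta$, both inner products are $O(\zeta+\eta K)$, and (16) follows.

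Otherwise, the scores evaluated at $\mathbf w$ have sum at least $\zeta$. Divide the window into four blocks of $K$ steps. With probability at least $1-3ne^{-K/(\kappa n)}$, each of the first three blocks contains every index. On this event, a sweep of ADAM-CIS ends in the first block, and the next sweep ends by the end of the second block. From then on, $\hat{\mathbf v}$ is computed entirely inside the window. For both adaptive samplers, the third block rewrites every score. Throughout the fourth block, the sampling distribution is therefore $p(\mathbf w)+O(\eta K/\zeta)$.

We can thus couple the last $K$ draws with independent draws from $p(\mathbf w)$, with additional failure probability $O(\eta K^2/\zeta)$. Extend the independent draws to an infinite past. When the coupling succeeds, the bias-corrected moments at step $k'$ differ from the stationary ones by $O(\beta^K+\eta K/\zeta)$. The map $(m,h)\mapsto m\psi(h)$ is uniformly continuous on bounded sets, so (16) follows.

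Finally, smoothness gives $F(\mathbf w_{k+1})\le F(\mathbf w_k)-\eta\nabla F(\mathbf w_k)^\top\mathbf u_k+O(\eta^2)$. Since $F$ is bounded below, the upper limit of the averages of $\mathbb E[\nabla F(\mathbf w_k)^\top\mathbf u_k]$ is at most $O(\eta)$. Combine this with (16), and let $\eta\to0$ and then $\zeta\to0$. ∎

*Upper bounds.* Sum Lemma 3 over the coordinates, and use $\sum_j(\partial_jF)^2/\sigma_j\ge\|\nabla F\|_1^2/S$. This gives

$$\nabla F(\mathbf w)^\top\mathbf A(\mathbf w)\ge\frac{\|\nabla F(\mathbf w)\|_1^2}{4S}-\Pi,$$

where $\Pi$ is any uniform bound on the sum of the error terms. By Lemma 4 and Jensen's inequality, $\mathcal E^2\le4\Pi/S$. There are three choices of $\Pi$.

- For every sampler, $\tau(\delta_*)\le\sqrt{\kappa\delta_*}\,\sigma_j$ in coordinate $j$. Lemma 3(iii) gives $\Pi=C\sqrt{\delta_*}\,S$.
- For ADAM-AIS, $|X|\le\frac1{\alpha n}\sum_i\|\nabla f_i(\mathbf w)\|_2\le S/\alpha$. Lemma 3(iii) also gives $\Pi=Cd\delta_*S$.
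- For ADAM-CIS, the mean score is at most $1+d\le2d$, so $r\le2d/(\alpha\pi_i)$. Hence $Y\le Ds^2$ with $D=2d/\alpha$, and we may take $B^2=\kappa Ds^2$. If $\delta d\le\alpha/8$, Lemma 3(ii) gives $\Pi=C\delta^2dS$.

These are the stated upper bounds.

*Lower bounds.* For ADAM-CIS, apply Theorem 2 with $R=\kappa$.

For the other two samplers, let $n$ be the least even integer that is at least $16/\delta_*$. Choose

$$(t,G)=(1,\sqrt n)\ \text{ for ADAM-US},\qquad (t,G)=(\min\{d-1,\lfloor\sqrt n\rfloor\},\,4n)\ \text{ for ADAM-AIS}.$$

Let $\mu=(t/(960G))^{1/2}$, which lies in $[\delta,1/10]$ for small $\delta$. For $i=1,\dots,n$, define

$$b_{i,j}=\begin{cases}2n,&i=j,\\-1,&i\ne j,\end{cases}\quad(j\le t),\qquad b_{i,t+1}=G\big((-1)^i+\mu\big).$$

In the case of ADAM-AIS, all norms $\|\mathbf b_i\|_2$ lie in $[0.9G,1.3G]$. In both cases, therefore, the stationary weights lie in $[1/2,2]$, and Lemma 3 applies with $\kappa=2$. Fix a large $\Lambda$, and consider $\mathbf A$ for the gradients $\mathbf b_i$ and the regularizer $\varepsilon/\Lambda\le1$.

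First let $j\le t$. Call a draw of example $j$ a *spike*; it has probability at most $2/n$. By Lemma 3(i), spikes contribute at most $2/\sqrt n$ to $A_j$.

Let $L=\lceil\log(16n)/\delta\rceil$, so that $L+1\le2/\delta_*$ for small $\delta$. Fix a lag $l$. The probability of a spike at lag $l$ or at some lag below $L$ is at most $2(L+1)/n\le1/4$. The spikes at lags $L$ and above add at most $4n\beta^L\le1/4$ to $h$ in expectation, so they add more than 1 with probability at most $1/4$.

With probability at least $1/2$, we thus have $X_l\le-1/2$ and $h\le3$, and then $\psi(h)\ge1/3$. For small $\delta$, it follows that

$$A_j\le\frac2{\sqrt n}-\frac1{12}\le-\frac1{24}.$$

In the last coordinate, Lemma 3(ii) applies with $D=3$ and $B=3G$, and $s\ge G$. It gives $A_{t+1}\le5(\mu+3\delta)\le20\mu$. Since $\bar b_j\ge1$ for $j\le t$,

$$\bar{\mathbf b}^\top\mathbf A\le-\frac t{24}+20G\mu^2=-\frac t{48}<0.$$

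Now run the sampler on the constant gradients $\Lambda\mathbf b_i$. The resulting directions do not depend on $\eta$. Every index is drawn within an almost surely finite time, after which the draws are i.i.d. with the stationary distribution. The directions then differ by $o(1)$ from a stationary ergodic sequence with mean $\mathbf A$. By the ergodic theorem, $\sum_{k\le T}\bar{\mathbf b}^\top\mathbf u_k\to-\infty$ almost surely. Hence there is $M>0$ such that, with probability at least $1/2$, all these partial sums are at most $M$.

Use this $M$ in (11). On the same event, for every $\eta\le1$, the iterates remain in the half-space where (12) holds. Since $S_0\le3t\sqrt n+2G\le5G$ and $\|\bar{\mathbf b}\|_1\ge G\mu$, we obtain $\mathcal E\ge\mu/20$. Finally, $\mu\asymp\delta_*^{1/4}$ for ADAM-US, and $\mu\asymp\min\{\sqrt{d\delta_*},\delta_*^{1/4}\}$ for ADAM-AIS. ∎
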